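# Extended Computation Tree Logic over Several Pushdown Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended CTL annotates the until and release operators with automata. It is known to be decidable when all automata are visibly pushdown for one partition of the actions into calls, returns and internal actions. We determine exactly which finite families of such partitions, each on its own subset of the actions, can be used together. Every automaton follows one partition of the family.

The answer is read off a directed graph on the family. If the graph has a cycle, satisfiability is undecidable, already for the EF fragment. If it is acyclic and its longest path has $d$ vertices, satisfiability is $(d+1)$-EXPTIME-complete with deterministic automata on the release operator, and $(d+2)$-EXPTIME-complete with nondeterministic ones. Model checking the corresponding multi-stack systems has the same borderline and costs exactly one exponential less. Every value of $d$ occurs.

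## 1 Introduction

Axelsson, Hague, Kreutzer, Lange and Latte [3] attach automata to the temporal operators of CTL in order to specify non-regular properties, such as the absence of underflows in an unbounded buffer. They show that satisfiability is decidable for visibly pushdown automata and undecidable for deterministic pushdown automata. Like its predecessor for Propositional Dynamic Logic (PDL) [15], the positive result has a side condition. All automata in a formula must agree on which actions push and which pop.

This condition fails as soon as two buffers are connected, since the action that takes an item from the first puts one into the second. It cannot simply be dropped: PDL with both $a^nb^n$ and $b^na^n$ is undecidable [11]. But it is not necessary either, and the question is what should replace it. This is the visibly pushdown case of the search, begun by Harel, Pnueli and Stavi [11], for the borderline between decidable and undecidable non-regular program logics.

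We answer the question for all finite families of pushdown alphabets. To a family we associate an *interference graph*, computable in polynomial time. The logic is decidable if and only if this graph is acyclic. In that case the number $d$ of vertices on a longest path determines the complexity, as shown in Fig. 1. A single alphabet has $d=1$, which gives the bounds of [3].

| Automata on the release operator | acyclic, deterministic | acyclic, nondeterministic | cyclic |
|---|---|---|---|
| Satisfiability | $d+1$ | $d+2$ | undecidable |
| Model checking | $d$ | $d+1$ | undecidable |

**Fig. 1.** Complexity for a fixed family. An entry $m$ stands for completeness for $m$-EXPTIME. Model checking is against systems with one stack for each alphabet of the family.

The decidable logics go beyond a single alphabet: they contain satisfiable formulas with no pushdown model. They also settle the case of the classical programs $a^nb^n$. PDL can be extended decidably by a set of these programs exactly when the pairs $(a,b)$ form an acyclic graph.

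The upper bounds rest on one observation. If there is no edge from stack $i$ to stack $j$, then a matching call and return of $i$ leave $j$ either unchanged or empty. We may therefore represent a symbol on stack $i$ by a continuation which stores a copy of $j$ and receives as arguments only the successors of $i$ in the graph. Acyclicity makes these continuations simply typed, and the problems reduce to model checking a recursion scheme of order $d$. Conversely, a cycle lets the stacks simulate a Turing machine, and each edge of a path gains one exponential.

Sect. 2 defines the logics and the graph, and Sect. 3 reviews earlier work. Sect. 4 contains the translation into recursion schemes. Sect. 5 and 6 treat satisfiability and model checking.

## 2 Extended CTL over a Family of Alphabets

We use the logic of [3]. Formulas are interpreted over labelled transition systems (LTS) with actions from a finite set $\Sigma$. Paths $s_0,a_1,s_1,\dots$ are maximal and may be finite.

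- $\mathtt E(\varphi\,\mathtt U^{\mathcal A}\psi)$ holds at $s_0$ if some path has a position $n$ with $a_1\dots a_n\in L(\mathcal A)$, with $\psi$ at $s_n$, and with $\varphi$ at all earlier positions.
- $\mathtt E(\varphi\,\mathtt R^{\mathcal B}\psi)$ holds at $s_0$ if on some path every position $n$ with $a_1\dots a_n\in L(\mathcal B)$ has $\psi$ at $s_n$ or $\varphi$ at an earlier position.

CTL[$\mathfrak A,\mathfrak B$] is built from propositions, Boolean connectives and these operators, where $\mathcal A\in\mathfrak A$ and $\mathcal B\in\mathfrak B$. The duals $\mathtt A(\varphi\,\mathtt R^{\mathcal A}\psi)$ and $\mathtt A(\varphi\,\mathtt U^{\mathcal B}\psi)$ and the operators $\mathtt F,\mathtt G,\mathtt X$ are defined as usual. The fragment EF[$\mathfrak A$] has only the temporal operators $\mathtt{EF}^{\mathcal A}$ and $\mathtt{AG}^{\mathcal A}$. It is test-free PDL with programs from $\mathfrak A$. The size of a formula includes its automata.

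**Definition 2.1.** A *pushdown alphabet* is a map $t:\Sigma\to\{+,-,0,\times\}$ that takes both values $+$ and $-$. The four kinds of actions are called *calls*, *returns*, *internal actions* and *resets*.

A *$t$-VPA* is a nondeterministic pushdown automaton without silent moves that accepts by final state. It pushes one symbol on a call and pops one on a return, reading $\bot$ if the stack is empty. It ignores the stack on an internal action and empties it, unread, on a reset. A *$t$-DVPA* is a deterministic and complete $t$-VPA.

An ordinary visibly pushdown automaton [1] over a subset of $\Sigma$ is a $t$-VPA for which the other actions are resets and lead to rejection. Our lower bounds need only such automata and finite automata. An alphabet without calls or without returns would give only regular languages, so nothing is lost by excluding it.

A $t$-VPA with $n$ states has an equivalent $t$-DVPA with $2^{O(n^2)}$ states. The summary construction of [1] applies, with the finite control treating resets like internal actions, because a call and its matching return never enclose a reset.

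Throughout, $\mathcal F=(t_1,\dots,t_k)$ is a fixed *family* of pushdown alphabets. We write $\mathrm{VPA}_{\mathcal F}$ and $\mathrm{DVPA}_{\mathcal F}$ for the unions of the respective classes over $t_1,\dots,t_k$. They include NFA and DFA, respectively.

An *$\mathcal F$-system* has finitely many states, labelled with propositions, and $k$ initially empty stacks. A transition with action $a$ operates on each stack $i$ as $t_i(a)$ prescribes. It may depend on the symbols popped, and it specifies the symbols pushed. The configurations form an LTS.

**Definition 2.2.** Let $K_{ij}$ be the set of actions that reset neither $i$ nor $j$. The *interference graph* of $\mathcal F$ has vertices $1,\dots,k$. It has an edge $i\to j$ if all of the following hold.

- (I1) Some action in $K_{ij}$ is a return for $i$.
- (I2) Some action in $K_{ij}$ is a call or a return for $j$.
- (I3) Some action in $K_{ij}$ is a call for $i$ or for $j$.
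- (I4) $t_i$ and $t_j$ differ on $K_{ij}$.

We call $\mathcal F$ *acyclic* if this graph is. Its *depth* is then the number of vertices on a longest path.

*Examples.*

1. Two different alphabets without resets always form a cycle.
2. Let $p$ produce an item for a first buffer, $m$ move an item to a second buffer, and $c$ consume an item from the second. On $(p,m,c)$ the alphabets are $(+,-,0)$ and $(0,+,-)$, a cycle. If $c$ flushes the first buffer, the family becomes acyclic of depth 2. If instead $p$ flushes the second buffer, it remains cyclic.
3. Let $\Sigma=\{a_0,\dots,a_d\}$. For $1\le i\le d$, let $t_i$ have the call $a_{i-1}$, the return $a_i$, and otherwise resets. The graph is a path, so the depth is $d$. For $d=2$ the logic contains the formula with which [3, Thm. 4.7(2)] enforces the traces $a^nb^nc^n$. That formula has no pushdown model, so by [3, Thm. 4.7(3)] it has no equivalent in the single-alphabet logic of [3].

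## 3 Related Formalisms

Koren and Pnueli [14] proved that PDL with $a^nb^n$ is decidable and discussed further harmless additions. Harel and Raz [12] treated simple-minded pushdown automata, and also certain non-context-free programs that lie outside our setting. Löding, Lutz and Serre [15] covered all visibly pushdown programs over one alphabet. The decidable logics of [3] and of Bruse and Lange [5] also fix one alphabet. Bednarczyk [4] surveys this development and derives an undecidability result from the pair $a^nb^n$, $b^na^n$. Göller and Nowotka [10] show undecidability when a single program may use two stacks in two phases. We know of no earlier criterion for combining alphabets.

On the side of systems, games are decidable for multi-pushdown systems with boundedly many phases [18], and branching-time model checking of such systems is non-elementary [2]. The closest precursor of Sect. 4 is the work of Clemente, Parys, Salvati and Walukiewicz [9]. They solve alternating reachability for ordered multi-pushdown systems with $k$ stacks in $k$-EXPTIME, and they translate ordered systems into simply typed Krivine machines. In an ordered system, popping a stack erases all stacks of smaller index. This is one acyclic family of depth $k$. General acyclic families also permit simultaneous pops and stacks that survive each other's pops, and the new point is that these can always be restored from copies.

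The complexity lower bounds use Stockmeyer's nested counters [19] in the manner of [6, 2], and Walukiewicz's depth-first simulation of alternation [20]. The additional exponential for nondeterministic release operators adapts ideas from [3, Thm. 5.3 and Lemma 6.13].

## 4 Acyclic Families and Recursion Schemes

An *$\mathcal F$-game* is a deterministic and complete $\mathcal F$-system over a finite set $\Lambda$ of *moves*. Each move carries an action of $\Sigma$ or is *silent*, that is, internal for every stack. Silent moves do not affect the interference graph. Each state belongs to Builder or to Spoiler, and its owner picks the next move. Builder wins if a given set of states is visited infinitely often. A forbidden move is modelled by a transition to a sink that is losing for the player who made it.

**Theorem 4.1.** *If $\mathcal F$ is acyclic of depth $d$, then $\mathcal F$-games can be solved in $d$-EXPTIME.*

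We first prove two lemmas about the stacks. Regard every stack symbol as tagged with the step that pushed it. Split each step into two halves: the first performs the pops and resets, the second the pushes. Let $\mathrm{mid}(x)$ denote the stack contents between the halves of step $x$.

**Lemma 4.2.** *Suppose that step $y$ pops from stack $i$ the symbol pushed in step $x$, and that $i\not\to j$. Then stack $j$ in $\mathrm{mid}(y)$ is empty or equal to stack $j$ in $\mathrm{mid}(x)$.*

*Proof.* Let $w=a_x\dots a_y$. This word is well matched for $i$ and contains no reset for $i$. So each of its letters resets $j$ or belongs to $K_{ij}$. One of (I1)–(I4) fails.

If (I1) fails, then $a_y$ resets $j$. If (I2) fails, every letter of $w$ is internal or a reset for $j$. If (I3) fails, then $a_x$ resets $j$ and no letter of $w$ is a call for $j$. The claim follows in these three cases.

Suppose that (I4) fails. If $w$ contains no reset for $j$, then step $y$ also pops from $j$ the symbol pushed in step $x$, which restores the stack. Otherwise consider the suffix of $w$ after the last reset for $j$. On this suffix $t_j$ agrees with $t_i$, and a suffix of a well-matched word has no pending calls. Hence stack $j$ ends up empty. □

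**Lemma 4.3.** *Let $\mathcal F$ be acyclic. If one step pops symbols from both $i$ and $j$, then these symbols were pushed in the same step, and there is no edge between $i$ and $j$.*

*Proof.* Let step $y$ pop symbols that were pushed in steps $x_i\le x_j$. All of $a_{x_j},\dots,a_y$ belong to $K_{ij}$. The letter $a_y$ establishes (I1) and (I2) in both directions, and $a_{x_j}$ establishes (I3). As there is no cycle, (I4) fails, so there is no edge. Moreover $t_i$ and $t_j$ agree on $a_{x_j}\dots a_y$, which gives $x_i=x_j$. □

A *recursion scheme* is a finite set of rules $F\,x_1\dots x_m\to t$ between simply typed applicative terms of base type $o$. It generates a tree by rewriting a start symbol. The type $o$ has order 0, and $\sigma_1\to\dots\to\sigma_m\to o$ has order one more than the largest order of a $\sigma_i$. The order of a scheme is the largest order of a nonterminal. By Ong's theorem [17] (see also [13]), for each $d\ge1$ one can decide in $d$-EXPTIME whether a given alternating parity tree automaton accepts the tree generated by a given scheme of order at most $d$.

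*Proof (of Thm. 4.1).* Let $Q$ be the set of states of the game. Consider the tree $\Lambda^*$ in which each node is labelled with the state reached. We construct a scheme of order at most $d$ and polynomial size that generates this tree. The theorem follows, since an alternating Büchi tree automaton of polynomial size expresses that Builder wins.

*Types.* Let $N=Q\times\Lambda\times2^{\{1,\dots,k\}}$. A *value for stack $i$* is an $N$-indexed tuple of terms of type $\sigma_i$. Here $\sigma_i$ takes one value for each stack $j$ with $i\to j$ and returns $o$. Tuples merely abbreviate lists of arguments. By acyclicity the types are well defined, and each has order at most $d-1$. We write $\bar X,\bar Y$ for lists of one value per stack.

*Nonterminals.* The term $S_{q,E}\,\bar X$ represents a configuration with state $q$ in which $E$ is the set of nonempty stacks. Further nonterminals $C^i_{\bar\gamma,E_0,\nu}$, where $\bar\gamma$ is a tuple of stack symbols, $E_0$ is a set of stacks and $\nu\in N$, take a list $\bar Y$ and return a term of type $\sigma_i$. Put
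$$\mathrm{cell}_i(\bar\gamma,E_0,\bar Y)=\big(C^i_{\bar\gamma,E_0,\nu}\,\bar Y\big)_{\nu\in N}.$$
This value represents a symbol on stack $i$. It records all symbols $\bar\gamma$ pushed in the same step, and the stacks in the middle of that step.

The second half of a step is described by
$$\mathrm{push}(\lambda,(q',\bar\gamma'),E_1,\bar Y)=S_{q',E_2}\,\bar X'.$$
Here $X'_j=\mathrm{cell}_j(\bar\gamma',E_1,\bar Y)$ if $\lambda$ is a call for $j$, and $X'_j=Y_j$ otherwise. The set $E_2$ is $E_1$ together with the stacks for which $\lambda$ is a call.

*Rules.* Given $\lambda$ and $E$, let $P$ be the set of stacks in $E$ for which $\lambda$ is a return, and let $R$ be the set of stacks that $\lambda$ resets. Write $\delta(q,\lambda,\bar\gamma|_P)$ for the new state and pushed symbols of the game when it pops $\gamma_j$ from each $j\in P$. The first rule is
$$S_{q,E}\,\bar X\;\to\;q\,(u_\lambda)_{\lambda\in\Lambda},$$
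where
$$u_\lambda=\begin{cases}\mathrm{push}(\lambda,\delta(q,\lambda,\emptyset),E\setminus R,\bar X)&\text{if }P=\emptyset,\\ X_i[q,\lambda,E]\,(X_j)_{j:\,i\to j}&\text{if }P\neq\emptyset\text{ and }i=\min P.\end{cases}$$
The second rule is
$$C^i_{\bar\gamma,E_0,(q,\lambda,E)}\;\bar Y\,(Z_j)_{j:\,i\to j}\;\to\;\mathrm{push}(\lambda,\delta(q,\lambda,\bar\gamma|_P),E_1,\bar Y').$$
Here $E_1=(E\setminus(P\cup R))\cup(P\cap E_0)$, and $Y'_j$ is $Z_j$ if $i\to j$ and $Y_j$ otherwise. The start symbol rewrites to $S_{q_0,\emptyset}$ applied to dummy values. All parameters have order at most $d-1$, so the scheme has order at most $d$. Since $\mathcal F$ is fixed, its size is polynomial.

*Correctness.* We prove the following by induction along a branch. The current term $S_{q,E}\,\bar X$ has the correct $q$ and $E$, and for $j\in E$ the value $X_j$ is the cell created for the top symbol of stack $j$. Moreover, a cell created in step $x$ stores the set of nonempty stacks of $\mathrm{mid}(x)$ and the cells of their top symbols.

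A step with $P=\emptyset$ clearly preserves this. Otherwise, by Lemma 4.3, all popped symbols were pushed in one step $x$. They are therefore recorded in the cell $X_i$. Consider a stack $j$ after the first half of the present step.

- If $j\in P$, it is as in $\mathrm{mid}(x)$. So it is nonempty iff $j\in E_0$. By Lemma 4.3 we have $i\not\to j$, and the rule correctly uses $Y_j$.
- If $j\in R$ or $j\notin E$, it is empty.
- Otherwise it is nonempty and has not been changed by this half step. If $i\to j$, the rule uses $Z_j=X_j$. If not, Lemma 4.2 shows that the stack is as in $\mathrm{mid}(x)$, and the rule uses $Y_j$.

Thus $E_1$ and $\bar Y'$ describe the middle of the present step, and $\mathrm{push}$ completes it. □

## 5 Satisfiability

**Theorem 5.1.** *Let $\mathcal F$ be a family of pushdown alphabets.*

1. *If $\mathcal F$ is cyclic, satisfiability of* EF[$\mathrm{DVPA}_{\mathcal F}$] *is undecidable.*
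2. *If $\mathcal F$ is acyclic of depth $d$, satisfiability is $(d+1)$-EXPTIME-complete for* CTL[$\mathrm{VPA}_{\mathcal F},\mathrm{DVPA}_{\mathcal F}$]*. Hardness already holds for* EF[$\mathrm{DVPA}_{\mathcal F}$].
3. *If $\mathcal F$ is acyclic of depth $d$, satisfiability is $(d+2)$-EXPTIME-complete for* CTL[$\mathrm{VPA}_{\mathcal F},\mathrm{VPA}_{\mathcal F}$]*. Hardness already holds for* CTL[$\mathrm{DVPA}_{\mathcal F}$, NFA].

The theorem follows from Lemmas 5.3 and 5.8–5.10.

### 5.1 Upper Bounds

Let $\chi\in$ CTL[$\mathrm{VPA}_{\mathcal F},\mathrm{DVPA}_{\mathcal F}$] be in negation normal form. The automata in its $\mathtt{ER}$- and $\mathtt{AU}$-subformulas are deterministic and complete.

Consider a tree-shaped LTS whose nodes $v$ carry sets $H(v)$ of subformulas of $\chi$, with $\chi$ at the root. We require that literals in $H(v)$ are true at $v$, that a conjunction in $H(v)$ comes with both conjuncts, and that a disjunction comes with a disjunct.

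Let $\theta$ be a subformula $Q(\varphi\,\mathtt U^{\mathcal A}\psi)$ or $Q(\varphi\,\mathtt R^{\mathcal A}\psi)$, where $Q\in\{\mathtt E,\mathtt A\}$. A *token* for $\theta$ starts at a node whose set contains $\theta$ and moves down the tree along a run of $\mathcal A$. An until token is *discharged* at $v$ if its state is final and $\psi\in H(v)$. A release token is discharged at $v$ if $\varphi\in H(v)$. Tokens do not move on once they are discharged.

All tokens of universal formulas are *active*. For each node $v$ and each existential $\theta\in H(v)$, one token starting at $v$ is *selected* and is also active. A selected token keeps moving unless it is discharged or at a leaf, and no two selected tokens share an edge. Finally, some nodes are *marked*, an idea taken from [16]. We call all this a *certificate* if the following hold.

- (C1) If an active release token visits $v$ in a final state, then $\psi\in H(v)$.
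- (C2) If an active until token visits $v$ and is not discharged there, then $\varphi\in H(v)$ and $v$ is not a leaf.
- (C3) No active until token visits two marked nodes.
- (C4) Every infinite path contains infinitely many marked nodes.

**Lemma 5.2.** *The formula $\chi$ is satisfiable iff it has a certificate of branching degree at most $|\chi|+1$.*

*Proof.* In a certificate every $\theta\in H(v)$ holds at $v$, by induction on $\theta$. By (C3) and (C4), no active until token moves forever, and by (C2) it cannot stop at a leaf undischarged. This gives $\mathtt{EU}$. It also gives $\mathtt{AU}$, because a complete automaton has a run on every path. Condition (C1) gives $\mathtt{AR}$, since all runs are active. It gives $\mathtt{ER}$ because the run along the selected path is unique.

Conversely, unravel a model as follows. Each node $v$ is a copy of a state, and $H(v)$ is the set of subformulas true there. For each existential $\theta\in H(v)$, select a token that follows a witnessing path and, in the until case, an accepting run on the witnessing prefix. Give each selected token that has to leave $v$ its own child. At most one selected token enters $v$, so the degree is as claimed. If the state has successors but no child was created, add one. Then (C1) and (C2) follow from the semantics.

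Mark the root. Mark any other node iff it is not visited by an active until token that visits its nearest marked proper ancestor. This gives (C3). On a fixed path, only finitely many active until tokens visit a given node, because the $\mathtt{AU}$-automata are deterministic. Each of them eventually is discharged or leaves the path. This gives (C4). □

**Lemma 5.3.** *The upper bounds of Thm. 5.1 hold.*

*Proof.* We let Builder construct a certificate along a branch chosen by Spoiler. With a silent move, Builder describes the current node. He announces its set $H$, its mark, its outgoing edges with their actions, and the initial states of its new selected tokens. For each edge he also announces which selected token uses it, if any, and with which transition. Spoiler then picks an edge, and this move carries the action of the edge. There are exponentially many moves. A finite control of exponential size checks the conditions on $H$ and all conditions on selected tokens that do not involve a stack.

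Two kinds of error remain. A selected token may announce a return transition for the wrong stack symbol, or a token of a universal formula may violate (C1)–(C3). For tokens whose automaton is a $t_i$-VPA, the finite plays that reveal such an error are recognised by a $t_i$-VPA over the moves with polynomially many states. This automaton first waits, pushing a dummy symbol that it later treats as $\bot$. It then guesses the start of a token and simulates it, remembering whether it has visited a mark.

Determinise these $k$ automata and form their product with the finite control. This is an $\mathcal F$-game of exponential size. Builder loses upon an error. Otherwise he wins if he announces a leaf or infinitely many marks. His winning strategies correspond to the certificates of Lemma 5.2. Thm. 4.1 now gives $(d+1)$-EXPTIME. Nondeterministic automata on release operators are determinised beforehand, which costs one more exponential. □

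Carayol and Serre [7] show that whenever the tree of a scheme has a set of nodes with a given MSO property, one can compute a scheme of the same order that marks such a set. Applied to Builder's winning strategies, this yields a description of a model of any satisfiable formula by a scheme of order at most $d$.

**Corollary 5.4.** *If $\mathcal F$ is acyclic, satisfiability is decidable for PDL with programs built by the regular operations from tests and automata in $\mathrm{VPA}_{\mathcal F}$.*

*Proof.* Write each program $\alpha$ as an NFA whose letters are tests and automata. For every state $s$ of $\alpha$, allow $[\alpha,s]\varphi$ in $H(v)$, where $[\alpha]\varphi$ is the case of the initial state. Require that it comes with:

- $\varphi$, if $s$ is final;
- $\neg\xi$ or $[\alpha,s']\varphi$, for each $\xi?$-transition from $s$ to $s'$;
- $\mathtt{AG}^{\mathcal A}[\alpha,s']\varphi$, for each $\mathcal A$-transition from $s$ to $s'$.

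For $\langle\alpha\rangle\varphi$, select a token that executes $\alpha$, running the automata it calls one after another and looking up tests in $H$. Treat it as an until token that is discharged when $\alpha$ accepts and $\varphi\in H(v)$. Its moves within one node are checked locally. Each run of an automaton involves one stack, so Lemmas 5.2 and 5.3 go through. □

### 5.2 Simulating Machines

Let $N_i$ be the set of words $wr$ in which $r$ is a return for $i$ and $w$ is well matched for $i$ and free of resets. It is recognised by a fixed $t_i$-DVPA.

A *machine* is a set of bit vectors, called *steps*, given by a Boolean circuit. A step has fields $\mathit{act}$, $\mathit{ctrl}$, $\mathit{in}_i$ and $\mathit{out}_i$ for $i\le k$, and a list of at most two pairs of an action and a control value. A *run* is a tree labelled with steps such that:

- the root has $\mathit{ctrl}=0$ and a blank $\mathit{act}$;
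- each node has one child for each pair $(a,c)$ in its list, reached by an $a$-edge and having $\mathit{act}=a$ and $\mathit{ctrl}=c$;
- $\mathit{in}_i(v)=\mathit{out}_i(u)$ whenever $\mathit{act}(u)$ is a call for $i$ and the path from $u$ to $v$ spells a word in $N_i$.

A run is *accepting* if some node has $\mathit{ctrl}=1$, the *goal*.

Thus a machine is an alternating $\mathcal F$-system whose states and stack symbols may have polynomially many bits. It pushes $\mathit{out}_i$ and finds popped symbols in $\mathit{in}_i$. Choosing a step is existential, and branching is universal. A branch succeeds at a step with an empty list and fails if no step is available. Our machines never use a value popped from an empty stack.

**Lemma 5.5.** *From a machine one can compute in polynomial time a formula of* EF[$\mathrm{DVPA}_{\mathcal F}$] *with the following properties. Every accepting run yields a model on the same tree. The unravelling of every model contains an accepting run whose leaves are dead ends of the model.*

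*Proof.* Use propositions for the bits of a step, for the gates of the circuit, and for a tag in $\{1,2\}$. The formula is $\mathit{root}\wedge\mathtt{EF}\,\mathit{goal}\wedge\mathtt{AG}\,\psi$, where $\psi$ says:

- The label is a step, with correct gate values, and every $a$-successor has $\mathit{act}=a$.
- A successor with tag $\ell$ exists iff the list has an $\ell$-th pair. Each bit of that pair is copied to $\mathit{act}$ or $\mathit{ctrl}$ in all successors with tag $\ell$.
- If $\mathit{act}$ is a call for $i$, then for each bit position $b$ both $\mathit{out}_{i,b}\to\mathtt{AG}^{N_i}\mathit{in}_{i,b}$ and $\neg\mathit{out}_{i,b}\to\mathtt{AG}^{N_i}\neg\mathit{in}_{i,b}$ hold.

An accepting run satisfies this formula. In the unravelling of a model, fix a path to the goal and keep one successor per tag at every node, including the successors on that path. □

Each machine below has a nondeterministic *main line*, which must reach the goal. It launches terminating *tests* as universal branches.

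For two stacks $i,j$ we describe an action of $K_{ij}$ by the pair $(t_i(a),t_j(a))$. Say that *$i$ feeds $j$* if $i\neq j$ and $K_{ij}$ contains a call for $j$ and a return for $i$ that is not a return for $j$.

**Lemma 5.6.** *If $i$ feeds $j$, a machine can pop one symbol from $i$ and push onto $j$ one symbol depending on it, leaving the rest of both stacks unchanged.*

*Proof.* Let $u$ be the return and $v$ the call. If one of them is $(-,+)$, use it. Otherwise $u=(-,0)$. If $v=(0,+)$, use $uv$. If $v=(+,+)$, use $uvu$, where the last letter removes a dummy symbol from $i$. □

We call this operation a *transfer*.

**Lemma 5.7.** *Suppose that $i\to j$ and that $i$ does not feed $j$. Then $j\to i$, and a machine can pop one symbol from each of $i$ and $j$, leaving the rest of both stacks unchanged.*

*Proof.* If $K_{ij}$ had no return for $j$, then (I1) and (I2) would make $i$ feed $j$. So $K_{ij}$ contains returns $u$ for $i$ and $v$ for $j$, and $j\to i$ follows.

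If some action is $(-,-)$, use it. Otherwise $u$ is not a return for $j$. As $i$ does not feed $j$, the set $K_{ij}$ has no call for $j$, and hence $u=(-,0)$. If $v=(0,-)$, use $uv$. If $v=(+,-)$, use $vuu$. □

We call this operation a *double pop*.

### 5.3 Lower Bounds

**Lemma 5.8.** *If $\mathcal F$ is cyclic, it is undecidable whether a machine has an accepting run.*

*Proof.* Fix a deterministic Turing machine. A *row* is a word $\vdash w\dashv$ in which $w$ has two tracks. The *old* track holds a configuration and the *new* track its successor. Rows form a regular language, so a finite control can check them in either direction. A row *fits* a preceding row if both have the same length and its old track is the new track of that row. Apart from the length, this is a letterwise condition.

The Turing machine halts iff there is a finite sequence of rows, each fitting its predecessor, that leads from the initial to a halting configuration. We construct a machine that guesses such a sequence. By Lemma 5.7 there are two cases.

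*Case A: along some cycle, every stack feeds the next.* Push a first row onto one stack of the cycle. Then transfer the row to the next stack, replacing it letter by letter with a fitting row, and continue round the cycle. The direction of the row alternates. The delimiters show where each pass ends, so older stack contents are never inspected.

*Case B: there are edges $i\to j\to i$, and double pops on $i,j$ are available.* By (I4), some action of $K_{ij}$ has two different components. Up to exchanging $i$ and $j$, it is $(0,+)$, $(-,+)$ or $(-,0)$. If neither of the first two forms occurs, in either orientation, then (I3) provides an action $(+,+)$. This leaves three subcases.

1. *There is an action $(0,+)$.* First push $p+1$ symbols onto $i$, for a guessed $p\ge1$, and mark the lowest. Then use this action to write the rows onto $j$, flagging the very first letter. From the beginning of the second row on, launch a test after every letter. The test performs double pops until the mark on $i$ is popped, and fails if it meets the flagged letter before that moment. It has then seen the latest letter and the one $p$ positions earlier. It checks that they are equal delimiters or fit letterwise. The first test forces $p$ to be the length of the first row. All tests together say that each row fits its predecessor.

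2. *There is an action $(-,+)$.* Write the rows onto $i$, in alternating directions. After each row but the first, a test uses this action to transfer the top row to $j$, which reverses it. It then compares the row with its predecessor by double pops.

3. *There are actions $(+,+)$ and $(-,0)$.* Write the rows onto both stacks. After each row but the first, a test removes the top row from $i$ and then compares the top rows of the two stacks by double pops.

In every case the main line enters the goal after a halting row. An accepting run exists iff the Turing machine halts. □

Now let $\mathcal F$ be acyclic of depth $d$, with a longest path $1\to2\to\dots\to d$ after renaming. By Lemma 5.7, each of these stacks feeds the next.

**Lemma 5.9.** *It is $(d+1)$-EXPTIME-hard to decide whether a machine has an accepting run.*

*Proof.* Let $e_0=2^n$ and $e_{h+1}=2^{e_h}$. A *0-counter* is a single symbol with a value below $e_0$. For $h\ge1$, an *$h$-block* is a word
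$$\langle_h\ \alpha_0\,b_0\ \alpha_1\,b_1\ \cdots\ \alpha_{e-1}\,b_{e-1}\ \rangle_h,\qquad e=e_{h-1}.$$
The *address* $\alpha_p$ is an $(h-1)$-counter of value $p$, and $b_p$ is a letter with an old and a new track. We call $\alpha_pb_p$ an *entry*. An *$h$-counter* of value $p$ is an $h$-block whose old track is $p$ in binary and whose new track is $p+1$ modulo $e_h$.

*Comparing blocks.* Suppose that two $h$-blocks lie at the top of stack $i$, both in the same direction, possibly with irrelevant symbols above and between them. Let $\rho$ be a relation on letters. The test $\mathrm{Cmp}_h(\rho)$ checks that letters at equal addresses are related by $\rho$. It uses the stacks $i,\dots,i+h-1$.

The test goes through both blocks. It selects an entry of the upper block universally, and an entry of the lower block with a $\rho$-related letter existentially. It remains to verify that the two addresses are equal. For $h=1$ this is done in the control. For $h>1$ the test goes through the blocks by transfers to stack $i+1$, copying the two selected addresses and replacing all other symbols by blanks. It then runs $\mathrm{Cmp}_{h-1}$ on stack $i+1$ to check that their old tracks are equal. Correctness follows by induction on $h$.

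*Writing blocks.* The main line writes $d$-blocks onto stack 1. Its control checks the following:

- the brackets and entries have the right pattern;
- consecutive 0-counters of a block have consecutive values;
- the two tracks of each counter are consecutive numbers;
- each block begins with address zero and ends at the first address of maximal value.

After every $h$-counter with $h\ge1$ that is not the first address of its block, the main line launches $\mathrm{Cmp}_h$. This checks that the old track of the counter equals the new track of the previous address. By induction on $h$, all these tests succeed iff the words written are blocks as defined above.

*Simulation.* Every problem in $(d+1)$-EXPTIME is decided by an alternating Turing machine in space $e_{d-1}$, with $n$ polynomial in the length of the input [8]. We may assume that all its computations halt, and that each non-halting configuration has a first and a second successor.

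A $d$-block records one step of this machine. Its old track is a configuration and its new track the first or second successor, as checked by the control. The main line searches an accepting computation tree depth first, keeping the steps of the current branch on stack 1. The lowest block is flagged and must begin with the initial configuration. After writing any other block, the main line launches $\mathrm{Cmp}_d$ to check that it fits the block below.

At an existential configuration the main line guesses a successor, and at a universal one it takes the first. At a rejecting configuration it fails. At an accepting one it pops blocks until it has removed a step from a universal configuration to its first successor, and then writes the step to the second successor. If no such step is left, it enters the goal.

The machine has a circuit of polynomial size, and it has an accepting run iff the input is accepted. □

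**Lemma 5.10.** *Satisfiability of* CTL[$\mathrm{DVPA}_{\mathcal F}$, NFA] *is $(d+2)$-EXPTIME-hard.*

*Proof.* We show how to perform $\mathrm{Cmp}_2$ on stack $d$ alone. Then $\mathrm{Cmp}_{d+1}$ is available, and the previous construction works with $(d+1)$-blocks and space $e_d$.

Let $c$ be a call and $r$ a return for $d$. For $s\in\{1,2,3,4\}$, *signal* $s$ is the word $c^sr^s$. It leaves stack $d$ unchanged, and a finite automaton can identify it by the length of the run of $c$'s. Signals 1 and 2 are used to spell bits.

The test pops the two 2-blocks using $r$ and selects entries as before. Their addresses are 1-counters, $\alpha$ in the upper block and $\alpha'$ in the lower. Regard an entry of such a counter as a pair $(p,b)$ of an $n$-bit address and an old bit.

- After popping an entry $(p,b)$ of $\alpha$, the test passes a step labelled $\mathit{src}$ and spells $(p,b)$.
- After popping an entry $(p',b')$ of $\alpha'$, it opens a side branch that emits signal 3, spells $(p',b')$ and halts.
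- After $\alpha'$, it emits signal 4 and halts.

Let $\mathcal N$ be an NFA that reads an initial spelled pair $(p,b)$. It accepts if it later sees signal 4, or signal 3 followed by a pair $(p',b')$ with $p'\ne p$ or $b'=b$. It can guess a bit in which $p$ and $p'$ differ, so it has polynomial size.

Add the conjunct $\mathtt{AG}(\mathit{src}\to\mathtt{AF}^{\mathcal N}\mathtt{tt})$ to the formula of Lemma 5.5. In a run, it says that $\alpha$ and $\alpha'$ have equal bits at equal addresses. The conjunct is universal, so it passes from a model to the run extracted from it. □

This completes the proof of Thm. 5.1.

**Corollary 5.11.** *Let $G$ be a directed graph without loops on $\Sigma$. PDL extended with the programs $\{a^nb^n\mid n\ge1\}$, for all edges $(a,b)$ of $G$, is decidable iff $G$ is acyclic.*

*Proof.* For an edge $(a,b)$, take the alphabet with call $a$, return $b$, and otherwise resets. An interference edge from $(a,b)$ to $(a',b')$ needs $b\in\{a',b'\}$. If $b=b'$, the two alphabets agree on their common actions, so in fact $b=a'$. Hence the family is acyclic if $G$ is, and Cor. 5.4 applies.

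If $G$ has a cycle $a_1,a_2,\dots$, use Case A of Lemma 5.8. Its runs are single paths labelled $a_1^na_2^na_3^n\dots$, and they only use matchings between consecutive blocks. Let the machine guess each pushed symbol one step before the call. Then the programs $a^nb^n$ can replace the languages $N_i$ in Lemma 5.5. □

## 6 Model Checking

Here the input is an explicitly given $\mathcal F$-system and a formula, to be evaluated at the initial configuration.

**Theorem 6.1.** *Let $\mathcal F$ be a family of pushdown alphabets.*

1. *If $\mathcal F$ is cyclic, model checking $\mathcal F$-systems is undecidable, already for plain* CTL.
2. *If $\mathcal F$ is acyclic of depth $d$, it is $d$-EXPTIME-complete for* CTL *and for* CTL[$\mathrm{VPA}_{\mathcal F},\mathrm{DVPA}_{\mathcal F}$].
3. *If $\mathcal F$ is acyclic of depth $d$, it is $(d+1)$-EXPTIME-complete for* CTL[DFA, NFA] *and for* CTL[$\mathrm{VPA}_{\mathcal F},\mathrm{VPA}_{\mathcal F}$].

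**Lemma 6.2.** *The upper bounds of Thm. 6.1 hold.*

*Proof.* For Part 2 we use an evaluation game, as in [3, Lemma 6.10], for a formula in negation normal form. The Boolean rules are standard. For a temporal subformula the game also maintains a configuration of its automaton.

At $Q(\varphi\,\mathtt U^{\mathcal A}\psi)$, Builder may switch to $\psi$ if the automaton is in a final state. If he does not, Spoiler may switch to $\varphi$. At $Q(\varphi\,\mathtt R^{\mathcal A}\psi)$ the same rule applies with the players exchanged. If nobody switches, a transition of the system and a matching transition of the automaton are chosen, by Builder if $Q=\mathtt E$ and by Spoiler otherwise. The same player chooses the initial state of the automaton.

A player who cannot move loses. In the cases $\mathtt{ER}$ and $\mathtt{AU}$, the player may instead declare a dead end, and then wins unless the opponent performs a transition of the system. Builder wins an infinite play iff it remains in a release formula.

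By induction, Builder wins iff the formula holds. For $\mathtt{EU}$ and $\mathtt{AR}$, the path and the run are quantified in the same way. For $\mathtt{ER}$ and $\mathtt{AU}$, the run is unique.

A $t_i$-VPA can keep its stack on a second track of the system's stack $i$. A bit in the control, saved with each push, records whether the automaton's own stack is empty. This gives an $\mathcal F$-game of polynomial size, and Thm. 4.1 applies. Part 3 follows by determinisation. □

**Lemma 6.3.** *The lower bounds of Thm. 6.1 hold.*

*Proof.* Take the machines of Lemma 5.8, and those of Lemma 5.9 with $e_0=n$ instead of $2^n$. They have polynomially many control values and stack symbols, so they can be written out as $\mathcal F$-systems. The latter now simulate alternating space $e_{d-1}$, which for this $e_0$ captures $d$-EXPTIME.

Each test begins with a deterministic step, terminates, and passes through a bounded number of stages. In each stage the choices are all existential or all universal. Label the states with their stages. If $\xi$ expresses that the rest of a test succeeds, then an existential or universal stage succeeds iff, respectively,
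$$\mathtt E(\mathit{stage}\ \mathtt U\ (\mathit{end}\wedge\xi))\qquad\text{or}\qquad\neg\mathtt E(\mathit{stage}\ \mathtt U\ (\mathit{end}\wedge\neg\xi)).$$
Acceptance is expressed by $\mathtt E((\mathit{main}\wedge\tau)\ \mathtt U\ \mathit{goal})$, where $\tau$ says that any test launched at the current state succeeds. This proves Parts 1 and 2.

For Part 3 it again suffices to perform $\mathrm{Cmp}_2$ on stack $d$ alone. Its addresses now have only $n$ bits. Once the entry of the upper block has been selected, the system spells its address by signals. It then chooses an entry of the lower block, spells that address too, and halts. If it chooses no entry, or one whose letter violates $\rho$, it emits signal 4 before halting. An NFA $\mathcal N$ of polynomial size accepts if it sees signal 4 or a position at which the two addresses differ. The existential stage then succeeds iff $\mathtt{EG}^{\mathcal N}\mathtt{ff}$ holds at the point where the upper entry is selected. □

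## 7 Conclusion and Further Work

Acyclicity of the interference graph is the exact condition under which visibly pushdown alphabets can be combined in extended CTL. The same condition governs satisfiability and model checking, and the depth of the graph gives the complexity of both.

The classification concerns whole classes of automata. It does not determine which individual context-free languages can be added decidably, since a few particular languages over a cyclic family may be harmless. A natural next step is to let a finite automaton, rather than the current action alone, determine the stack operations. It also remains open whether the same borderline holds for path quantifiers with visibly pushdown conditions on infinite words.
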